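# Firing Bandits: Near-Optimal Regret Against Every Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the firing bandit model of Jain and Jamieson (2018), coins are drawn from an unknown reservoir, and each pays once, upon accumulating $\tau$ successes. Under an assumption on the reservoir, their algorithm has regret $\tilde O(\sqrt V)$ after $V$ flips against the best fixed budget policy. We compete with the best of *all* algorithms that know the reservoir, which can fire almost $\tau$ times as many coins. If $\rho\le 1/\tau$ is the optimal firing rate, our polynomial-time algorithm has regret $O(\sqrt{\rho V}\log^5 V)$ for every reservoir and every threshold, with an absolute constant. We prove a lower bound of order $\sqrt{\rho V}$ for every $\tau\ge2$. For such $\tau$, and under their assumption, the expected regret of our algorithm against the best fixed budget is bounded above uniformly in $V$.

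## 1. Introduction

On an all-or-nothing crowdfunding site, impressions given to a project that misses its goal are wasted. The site must keep deciding whether to persist with a partly funded project or try a new one. The right decision depends on the project's record, on how close it is to its goal, and on the unknown quality of the projects still waiting.

Jain and Jamieson (2018) modeled this as a bandit problem and showed how to learn the best cap on the number of impressions per project. They noted that the best cap is a weaker benchmark than the optimal policy, and that finding the latter appears to require a search over all monotone rejection boundaries. In their experiments, a tuned linear boundary outperforms their algorithm by almost a factor of four.

We show that the optimal policy can be learned at a cost of about the square root of the number of projects it funds. The rest of this section sets up the problem. Section 2 gives the algorithm and its analysis. Section 3 proves the lower bound and compares our guarantee with fixed budgets.

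### 1.1. The Problem Statement

A project is a coin whose mean $\mu$ is drawn independently from an unknown distribution $F$ on $[0,1]$. An impression is a flip, and a pledge is a success.

> **Firing Bandits Protocol.** The threshold $\tau\in\mathbb N$ is known. At each step, the algorithm flips either a newly drawn coin or an earlier coin that has not fired. A coin fires at its $\tau$-th success.

The goal is to maximize $\Phi_V$, the number of coins fired in the first $V$ flips. We write $S_t$ for the number of successes in a coin's first $t$ flips, and $\mathbb P_\mu,\mathbb E_\mu$ when its mean is fixed. Without a subscript, $\mu\sim F$.

### 1.2. Adaptive Policies

A *policy* $\sigma$ flips a single fresh coin at least once and at most a bounded number of times. After each flip that does not fire the coin, it decides from that coin's outcomes whether to continue or reject. Let $C$ indicate firing and let $N$ count the flips. Define

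$$\rho(\sigma)=\frac{\mathbb E[C]}{\mathbb E[N]},\qquad \rho=\sup_\sigma\rho(\sigma)\le\frac1\tau .$$

The *fixed budget policy* $\sigma_B$ rejects only after $B$ flips. Put $\rho_*=\sup_B\rho(\sigma_B)$.

The two rates can be far apart. If $F$ has mass $p$ at $1$ and the rest at $0$, then $\rho_*=p/\tau$. Rejecting at the first failure has rate $p/(1+p(\tau-1))$, which is almost $\tau\rho_*$ for small $p$.

It is convenient to charge a price $\lambda>0$ per flip and set

$$g(\sigma,\mu)=\mathbb E_\mu[C-\lambda N],\qquad g(\sigma,F)=\int g(\sigma,\mu)\,dF(\mu).$$

The posterior of a coin's mean depends only on its state $\xi=(t,S_t)$. For an unfired state of positive probability, let $Q(\xi)$ be the supremum of

$$\mathbb E[\mathbf 1\{\text{fires}\}-\lambda\cdot(\text{further flips})\mid\xi]$$

over bounded continuations that flip at least once more. Let $W=\max\{Q,0\}$ at unfired states and $W=1$ at fired states. Then $0\le W\le1$ and, with $\xi'$ the next state,

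$$Q(\xi)=-\lambda+\mathbb E[W(\xi')\mid\xi].\tag{1}$$

As a function of $\lambda>0$, the value $Q(0,0)=\sup_\sigma g(\sigma,F)$ is finite and convex, hence continuous. It is positive for $\lambda<\rho$ and nonpositive for $\lambda\ge\rho$. Therefore

$$Q(0,0)\ge0\ \text{ for }0<\lambda\le\rho,\quad\text{with equality at }\lambda=\rho.\tag{2}$$

**Lemma 1.1.** *Every algorithm satisfies $\mathbb E\Phi_V\le\rho V$. Some algorithm that knows $F$ satisfies $\mathbb E\Phi_V\ge\rho V-1$.*

*Proof.* If $\rho=0$, then $\mu=0$ almost surely and the claim is trivial. Otherwise take $\lambda=\rho$, and consider the sum of $W$ over all coins drawn. This sum is at least the number of fired coins, and a fresh coin has $W=0$ by (2).

Given the history, the means are independent, each with the posterior of its own state. By (1), flipping a coin in state $\xi$ raises the expected sum by $\rho+Q(\xi)-W(\xi)\le\rho$. This proves the first claim.

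For the second, flip the current coin while it is unfired and $Q>0$, and otherwise draw a new one. Every flip then raises the expected sum by exactly $\rho$, and all unfired coins except possibly the last have $W=0$. □

### 1.3. Related Work

The closest result is Theorem 2.1 of Jain and Jamieson (2018). It assumes that the optimal fixed budget fails to fire with probability at least a known $\alpha>0$, and bounds the regret against $\rho_*V$ by

$$\tilde O\big(\alpha^{-4}\rho_*^{-2}+\alpha^{-2}\sqrt V\big).\tag{3}$$

Their regret credits each flip with the rate of the budget in use, whereas we count the coins that actually fire. We know of no later guarantee for this model against the optimal policy.

Fixed budgets are restart strategies in the sense of Luby et al. (1993). Cayci et al. (2020) learn restart times with regret $O(\log V)$ over a finite set and $O(\sqrt{V\log V})$ over a continuum, with distribution-dependent constants. Their policies do not observe partial progress, so their benchmark here is again at most $\rho_*$. Schmit et al. (2019) study adaptive rejection in a stream of experiments with a known prior. Wang (2026) removes the polynomial dependence on episode length from the regret of repeated prophet inequalities. That result concerns independent observations and counts episodes, while our flips are dependent through $\mu$ and are themselves the budget.

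Several of our tools are borrowed. Replacing a ratio by a priced difference is due to Dinkelbach (1967), and Lemma 1.1 is a standard charging argument (compare Weber, 1992). Polynomial approximation is a familiar way to handle binomial mixtures (Tian et al., 2017), including on local intervals (Han et al., 2018). Our inner routine uses the $\ell_1$ confidence set of Dani et al. (2008), and counts failed policies by a determinant argument as in Abbasi-Yadkori et al. (2011) and Russo and Van Roy (2013). The outer routine is a noisy bisection. The new ingredient is the structure in Section 2.2, which reduces firing bandits to a linear problem of dimension $O(\log^2V)$, whatever $\tau$ and $F$ are.

## 2. Our Approach

**Definition.** The *regret* after $V$ flips is $R_V=\rho V-\Phi_V$.

By Lemma 1.1, $\mathbb ER_V$ is within one coin of the loss relative to the best algorithm that knows $F$ and $V$, even one that interleaves coins.

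At price $\lambda$, a coin with $j$ successes is worth finishing if $\mu>\lambda(\tau-j)$. This break-even value falls as successes accumulate, so a coin that was worth keeping tends to become more so. We will show that a sensible policy rejects a coin late only if its mean is close to $0$ or to $\lambda\tau$. Away from these two points, the policy's value is a very smooth function of $\mu$. Its values at a few fixed means therefore determine its performance on every reservoir.

### 2.1. Algorithm Overview

We first describe one epoch, with horizon $V\ge2$ and confidence $\delta\le1/2$. Put

$$L=c_0\log(V/\delta),\qquad \Gamma=c_2L^5,\qquad r_t=\sqrt{L/t},\qquad \psi(x)=\arcsin\sqrt x .$$

Here $c_0,c_1,c_2\ge2$ are sufficiently large absolute constants, and $c$ denotes an absolute constant that may change between uses. We choose $c_0$ so that each of the finitely many error terms of the form $cL^aV^be^{-L}$ below is less than $\delta/V$. The constants in those terms do not depend on $c_0$.

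For $\lambda\in[1/V,1/\tau]$, let $H=2\lceil16L/\lambda\rceil$. Thus $32L\le\lambda H\le34L$ and $H\le34LV$. A policy is *admissible* if it makes at most $H$ flips and, at each unfired state $(t,j)$ with $1\le t<H$,

- it continues if $\psi(j/t)>\psi(\lambda(\tau-j))+r_t$;
- it rejects if $\psi(j/t)<\psi(\lambda(\tau-j))-r_t$.

Its other decisions are free. Lemma 2.6 constructs means $\mu_1,\dots,\mu_d$, with $d\le cL^2$, from $\lambda,\tau,L$ alone. The feature vector of a policy is

$$x(\sigma)=\big(g(\sigma,\mu_1),\dots,g(\sigma,\mu_d)\big).$$

The routine TARGET tries to fire coins at rate $\lambda$. It plays an optimistic policy until that policy falls well behind this rate, and gives up after too many such runs.

> **TARGET$(\lambda,T)$**
>
> Set $K=\lceil dL\rceil$, $\beta=c_1L\sqrt{\lambda T}$ and $A=5\sqrt d\,\beta$. As soon as $T$ flips have been used, even in the middle of a coin, return HIGH.
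>
> For runs $i=1,\dots,K$:
>
> 1. Set $G_i=I+\sum_{l<i}z_lz_l^\top$ and $\hat w_i=G_i^{-1}\sum_{l<i}y_lz_l$.
> 2. Choose an admissible $\sigma_i$ and a point $w_i\in\{\hat w_i\pm\sqrt d\,\beta\,G_i^{-1/2}e_l:l\le d\}$ that jointly maximize $\langle x(\sigma_i),w_i\rangle$.
> 3. Apply $\sigma_i$ to fresh coins until the sum $y_i$ of $C-\lambda N$ over the completed coins is at most $-A$.
> 4. Let $m_i$ be the number of these coins, and set $z_i=m_ix(\sigma_i)$.
>
> Return LOW.

The routine SEARCH maintains an interval $[\lambda-\Delta/2,\lambda+\Delta/2]$ for $\rho$.

> **SEARCH$(V,\delta)$**, halted as soon as $V$ flips have been used
>
> 1. Set $\Delta=1/\tau$ and $\lambda=\Delta/2$.
> 2. While $T:=\lceil64\Gamma^2\lambda/\Delta^2\rceil\le V$, call TARGET$(\lambda,T)$. Add $\Delta/8$ to $\lambda$ on HIGH, or subtract $\Delta/8$ on LOW. Then replace $\Delta$ by $3\Delta/4$.
> 3. Put $\lambda'=\lambda-\Delta/2$. If $\lambda'\ge\max\{\Delta,\Gamma^2/V\}$, call TARGET$(\lambda',V)$.
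> 4. Spend any remaining flips arbitrarily.

The full algorithm, FIRINGSEARCH, runs SEARCH$(2^i,\delta2^{-i})$ for $i=1,2,\dots$. Its only inputs are $\tau$ and $\delta$.

**Theorem 2.1.** *There is an absolute constant $c$ such that, for every $\tau\ge1$, every $F$ and every $\delta\in(0,1/2]$, with probability at least $1-\delta$, FIRINGSEARCH satisfies*

$$R_V\le c\sqrt{\rho V}\,\log^5(V/\delta)\qquad\text{for all }V\ge1.$$

*The same bound holds for $\mathbb ER_V$. The first $V$ flips require a number of real operations polynomial in $V$ and $\log(1/\delta)$.*

Compared with (3), the benchmark rises from $\rho_*$ to $\rho$, and $\sqrt V$ becomes $\sqrt{\rho V}\le\sqrt{V/\tau}$. The additive term and the assumption on $\alpha$ disappear. We have not optimized the logarithmic factor, but the rest of the bound cannot be improved.

**Theorem 2.2.** *Let $\tau\ge2$, $0<\lambda\le1/(8\tau)$ and $V\ge1/\lambda$. There are two reservoirs, both with $\rho\in[\lambda/2,2\lambda]$, such that every algorithm has $\mathbb ER_V\ge\sqrt{\lambda V}/900$ on one of them.*

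Against the benchmark of (3), and under its assumption, no term growing with $V$ remains.

**Corollary 2.3.** *Let $\tau\ge2$. Suppose $\rho(\sigma_B)=\rho_*>0$ and $\sigma_B$ fails to fire with probability at least $\alpha>0$. Put $\gamma=\alpha^2\rho_*/18$. Then FIRINGSEARCH with $\delta=1/2$ satisfies, for all $V$,*

$$\rho_*V-\mathbb E\Phi_V\le\frac c\gamma\log^{10}\frac1\gamma-\frac{\gamma\rho V}2 .$$

When $\tau=1$ there is nothing to learn. Failures only lower the posterior mean, so flipping each coin once is optimal.

### 2.2. Analysis: Admissible Policies

Fix $\lambda\in[1/V,1/\tau]$ and write $\theta=\lambda\tau$. We need two facts about $\psi$.

First, Jensen's inequality bounds the Bernoulli divergence by

$$\mathrm{kl}(x,y)\ge-2\log\big(\sqrt{xy}+\sqrt{(1-x)(1-y)}\big)=-2\log\cos(\psi(x)-\psi(y))\ge(\psi(x)-\psi(y))^2 .$$

By the Chernoff bound, the event $\mathcal E_t=\{|\psi(S_t/t)-\psi(\mu)|\le r_t\}$ satisfies

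$$\mathbb P_\mu(\mathcal E_t^c)\le2e^{-L}.\tag{4}$$

Since sine is 1-Lipschitz, $\mathcal E_t$ implies $|\sqrt{S_t}-\sqrt{\mu t}|\le\sqrt L$. We regard all flips of a coin as generated in advance. Let $\mathcal E$ be the intersection of $\mathcal E_1,\dots,\mathcal E_H$ with the analogue of $\mathcal E_{H/2}$ for flips $H/2+1,\dots,H$. Then $\mathbb P_\mu(\mathcal E^c)\le4He^{-L}$.

Second, if $0\le x\le y\le z\le1$ and $z-x\le3(y-x)$, then

$$\psi(z)-\psi(x)\le9(\psi(y)-\psi(x)).\tag{5}$$

To see this, assume $x<1$. Concavity gives $\sqrt z-\sqrt x\le3(\sqrt y-\sqrt x)$, and

$$\sqrt{1-x}-\sqrt{1-z}\le\frac{3(y-x)}{\sqrt{1-x}}\le6\big(\sqrt{1-x}-\sqrt{1-y}\big).$$

So $\chi(v)=\sqrt v-\sqrt{1-v}$ satisfies (5) with constant $6$. Finally, $\psi'\le\chi'\le\sqrt2\,\psi'$ and $6\sqrt2<9$.

Write $\operatorname{dist}(u)=\min\{u,|u-\psi(\theta)|\}$.

**Lemma 2.4.** *On $\mathcal E$, if an admissible policy rejects a coin of mean $\mu$ at time $t$, then $t<H$ and $\operatorname{dist}(\psi(\mu))\le48r_t$.*

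*Proof.* Put $u=\psi(\mu)$ and $\theta_s=\lambda(\tau-S_s)$. The policy continued at every time $1\le s<t$, so

$$\psi(\theta_s)\le u+2r_s.\tag{6}$$

Suppose $t=H$. Take $s=H/2$ and $k=\tau-S_s\ge1$. By (6), $\sqrt{\mu s}\ge\sqrt{\lambda ks}-2\sqrt L$. Since $\lambda s\ge16L$,

$$\sqrt{S_H-S_s}\ge\sqrt{\mu s}-\sqrt L\ge4\sqrt{kL}-3\sqrt L\ge\sqrt k .$$

The coin has then fired, a contradiction. Hence $t<H$, and rejection at $t$ implies

$$\psi(\theta)\ge\psi(\theta_t)\ge u-2r_t.\tag{7}$$

If $u\le48r_t$, we are done. Otherwise $t\ge2$ and $\sqrt{\mu t}\ge(2/\pi)u\sqrt t>30\sqrt L$. Take $s=\lfloor t/2\rfloor\ge t/3$. Then

$$\sqrt{S_s}\le\Big(\frac1{\sqrt2}+\frac1{30}\Big)\sqrt{\mu t},\qquad\sqrt{S_t}\ge\frac{29}{30}\sqrt{\mu t}.$$

Thus $S_s\le2S_t/3$, which says that $\theta-\theta_t\le3(\theta_s-\theta_t)$. By (5), (6) and (7),

$$\psi(\theta)\le9\psi(\theta_s)-8\psi(\theta_t)\le u+(18\sqrt3+16)r_t\le u+48r_t .$$

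Together with (7), this proves the claim. □

Next we show that restricting to admissible policies costs almost nothing.

**Lemma 2.5.** *If $\lambda\le\rho$, some admissible $\sigma$ has $g(\sigma,F)\ge-1/V$.*

*Proof.* Let $\sigma$ continue at a free state exactly when $Q>0$. Define a loss $\ell$ equal to $W-Q$ where $\sigma$ continues, $W$ where it rejects, and $0$ at fired states. Writing $\xi_t=(t,S_t)$ and telescoping (1) gives

$$g(\sigma,F)=Q(0,0)-\mathbb E\sum_{t=1}^N\ell(\xi_t).$$

The first term is nonnegative by (2), and $\ell=0$ at free states. Consider a forced state $\xi=(t,j)$ with $t<H$, and put $k=\tau-j$.

Suppose rejection is forced. Firing needs $k$ more successes. By Wald's identity, given $\mu$, any continuation fires with probability at most $\mu/k$ times its expected number of flips. Its conditional value is therefore nonpositive if $\mu\le\lambda k$, and it is always at most $1$. Hence

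$$\ell(\xi)\le\mathbb P(\mu>\lambda k\mid\xi)\le\mathbb P(\mathcal E_t^c\mid\xi).$$

Suppose continuation is forced. Consider flipping until the coin fires, at most $H$ more times. If $\mu\ge\lambda k$, the expected charge is at most $\lambda k/\mu\le1$. Moreover $\sqrt{\mu H}-\sqrt L\ge\sqrt k$, so by (4) the coin fires with probability at least $1-2e^{-L}$. If $\mu<\lambda k$, the value is at least $-\lambda H$, and $\mathcal E_t$ fails. Hence

$$\ell(\xi)=\max\{-Q(\xi),0\}\le2e^{-L}+\lambda H\,\mathbb P(\mathcal E_t^c\mid\xi).$$

Each $t<H$ thus contributes at most $2(1+\lambda H)e^{-L}$ to the expected loss. By Lemma 2.4, time $H$ contributes at most $4He^{-L}$. The total is at most $1/V$. □

The next lemma replaces every reservoir by a signed combination of the same few coins.

**Lemma 2.6.** *There are $\mu_1,\dots,\mu_d\in[0,1]$, with $d\le cL^2$ and depending only on $\lambda,\tau,L$, such that the following holds. For every $F$ there is $w\in\mathbb R^d$ with $\|w\|_2\le cL$ and*

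$$|g(\sigma,F)-\langle x(\sigma),w\rangle|\le1/V\quad\text{for all admissible }\sigma.$$

*Proof.* **The partition.** Starting from $[0,\pi/2]$, bisect an interval $[a-h,a+h]$ whenever $h>H^{-1/2}$ and $\operatorname{dist}(a)<4h$. At most eight intervals are split at each depth, so the final partition has at most $c\log H\le cL$ pieces. Let $D=\lceil3000L\rceil$. Take the $D$ Chebyshev nodes $u_i$ of each piece, and put $\mu_i=\sin^2u_i$.

**Analytic approximation.** If $Z$ is a function of the first $t$ flips, define the entire function

$$E_z[Z]=\sum_{\omega\in\{0,1\}^t}Z(\omega)(\sin z)^{2|\omega|}(\cos z)^{2(t-|\omega|)},$$

where $|\omega|$ counts successes. For real $z$ this is $\mathbb E_{\sin^2z}[Z]$. Since $|\sin z|^2+|\cos z|^2=\cosh(2\operatorname{Im}z)$,

$$|E_z[Z]|\le\|Z\|_\infty\,e^{2t(\operatorname{Im}z)^2}.\tag{8}$$

Fix an admissible $\sigma$ and a piece $I=[a-h,a+h]$. We claim there is a function $f$, analytic on the closed disc $|z-a|\le2h$, such that

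$$|f|\le4He^{2048L}\ \text{ on the disc},\qquad|f(u)-g(\sigma,\sin^2u)|\le4H^2e^{-L}\ \text{ on }I.\tag{9}$$

If $h\le H^{-1/2}$, take $f(z)=E_z[C-\lambda N]$. It is exact on $I$, and (8) with $t=H$ bounds it by $He^8$.

Otherwise $\operatorname{dist}(a)\ge4h$. Then $4h\le a\le\pi/2-h$, so $\operatorname{Re}z\in[2h,\pi-2h]$ on the disc. It follows that $|\sin z|\ge\sin2h\ge h$, and so $|\sin z|^{-2}\le H$. Wald's identity $\mu\,\mathbb E_\mu N=\mathbb E_\mu S_N$ gives

$$g(\sigma,\mu)=1-\frac\theta\mu-\mathbb E_\mu\Big[(1-C)\Big(1-\frac{\lambda(\tau-S_N)}\mu\Big)\Big].\tag{10}$$

Let $J$ indicate that $\sigma$ rejects by time $\lfloor256L/h^2\rfloor$, and set

$$f(z)=1-E_z[J]-\frac{\theta-E_z[J\lambda(\tau-S_N)]}{\sin^2z}.$$

Both random variables here lie in $[0,1]$ and depend only on the first $\lfloor256L/h^2\rfloor$ flips. So (8) gives the first bound in (9).

For $u\in I$ we have $\operatorname{dist}(u)\ge3h$, so Lemma 2.4 shows that $J=1-C$ on $\mathcal E$ when $\mu=\sin^2u$. The factor multiplying $1-C$ in (10) has absolute value at most $H$. Since $\mathbb P_\mu(\mathcal E^c)\le4He^{-L}$, the second bound in (9) follows.

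**Interpolation.** By Cauchy's estimates, the Taylor polynomial of $f$ at $a$ of degree $D-1$ has error at most

$$4He^{2048L}\,2^{1-D}\le H^2e^{-L}$$

on $I$. Thus $g(\sigma,\sin^2u)$ is within $5H^2e^{-L}$ of a polynomial of degree less than $D$ on $I$.

The Lagrange basis polynomials $p_i$ for $D$ Chebyshev nodes satisfy $\sum_i|p_i(u)|\le1+\frac2\pi\log D\le D$ on the interval (Rivlin, 1974). Extend each $p_i$ by zero outside its own piece, assigning each shared endpoint to just one piece. Interpolation reproduces polynomials of degree less than $D$, so for every $u\in[0,\pi/2]$,

$$\Big|g(\sigma,\sin^2u)-\sum_{i=1}^dp_i(u)\,g(\sigma,\mu_i)\Big|\le5(1+D)H^2e^{-L}\le1/V.$$

Integrate against $F$ and take $w_i=\int p_i(\psi(\mu))\,dF(\mu)$. Then $\|w\|_2\le\|w\|_1\le D$. □

### 2.3. Analysis: A Single Target

**Theorem 2.7.** *Consider a call TARGET$(\lambda,T)$ with $\lambda\le1/\tau$, $T\le V$ and $\lambda T\ge\Gamma^2$.*

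*(a) After any $v$ flips of the call, at least $\lambda v-\Gamma\sqrt{\lambda T}$ of its coins have fired.*

*(b) If $\rho\le2\lambda$, then with probability at least $1-\delta/V$, the answer LOW implies $\rho<\lambda$, and the answer HIGH implies $\rho\ge\lambda-2\Gamma\sqrt{\lambda/T}$.*

*Proof.* The hypotheses give $\lambda\ge1/V$, so Section 2.2 applies.

Within a run, the number of firings minus $\lambda$ times the number of flips exceeds $-A$ whenever a coin is started. One coin lowers it by at most $\lambda H$. Since $K\le cL^3$ and $A\le cc_1L^2\sqrt{\lambda T}$, choosing $c_2$ large in terms of $c_1$ ensures

$$K(A+\lambda H)\le\Gamma\sqrt{\lambda T}.\tag{11}$$

This proves (a). For (b), we first control the noise in each run by the number of flips it uses.

**Concentration.** Condition on the history before run $i$. Generate the outcomes of $\sigma_i$ on $V$ fresh coins, of which the run uses an initial segment, and let $n=\mathbb EN$. We have $\mathbb EC\le\rho n\le2\lambda n$ and $\lambda N\le34L$. Hence each variable

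$$Y\in\{C-\lambda N,\ C-\rho N,\ \lambda N\}$$

satisfies $|Y|\le cL$ and $\mathbb EY^2\le cL\lambda n$. By Bernstein's inequality and a union bound, except with probability $6Ve^{-L}$, all three satisfy

$$\Big|\sum_{l\le m}(Y_l-\mathbb EY)\Big|\le c\big(L\sqrt{m\lambda n}+L^2\big)\quad\text{for all }m\le V.\tag{12}$$

Assume (12) for every run. This fails with probability at most $6KVe^{-L}\le\delta/V$.

Let $m_i$ be the number of coins completed in run $i$, including a run that is cut short, and let $v_i$ be their total number of flips. Applying (12) to $\lambda N$ gives $m_i\lambda n\le2\lambda v_i+cL^2$. The other two deviations at $m=m_i$ are therefore at most

$$\eta_i:=c\big(L\sqrt{\lambda v_i}+L^2\big).$$

Since $\sum_iv_i\le T$ and $\lambda T\ge L^5$,

$$\sum_i\eta_i^2\le c(L^2\lambda T+KL^4)\le cL^2\lambda T .$$

Take $w$ from Lemma 2.6. Each completed run satisfies $|y_i-\langle z_i,w\rangle|\le\eta_i+m_i/V$, and $\sum_im_i\le V$. We can thus fix the absolute constant $c_1$ so that

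$$\|w\|_2^2+\sum_i(\eta_i+m_i/V)^2\le\beta^2.\tag{13}$$

**The answer HIGH.** Every policy has $\mathbb E[C-\rho N]\le0$, and an interrupted coin has not fired. By (13) and (11), the number of firings is at most

$$\rho T+\sum_i\eta_i\le\rho T+\sqrt K\beta\le\rho T+\Gamma\sqrt{\lambda T}.$$

Comparing with (a) at $v=T$ gives the claim.

**The answer LOW.** Suppose all $K$ runs finish although $\lambda\le\rho$. Write $\|v\|_G^2=v^\top Gv$. The nonnegative quadratic

$$v\mapsto\|v\|_2^2+\sum_{l<i}(y_l-\langle z_l,v\rangle)^2$$

equals its minimum plus $\|v-\hat w_i\|_{G_i}^2$. So (13) gives $\|w-\hat w_i\|_{G_i}\le\beta$. In particular $\|G_i^{1/2}(w-\hat w_i)\|_1\le\sqrt d\,\beta$, which places $w$ in the convex hull of the $2d$ candidates for $w_i$. By Lemmas 2.5 and 2.6,

$$\langle x(\sigma_i),w_i\rangle\ge\max_{\sigma\text{ admissible}}\langle x(\sigma),w\rangle\ge-2/V.$$

Thus $\langle z_i,w_i\rangle\ge-2$, whereas $\langle z_i,w\rangle\le y_i+\beta\le-A+\beta$. Consequently

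$$\langle z_i,w_i-w\rangle\ge A-\beta-2\ge2\sqrt d\,\beta\ge\|w_i-w\|_{G_i}.$$

By Cauchy–Schwarz, $z_i^\top G_i^{-1}z_i\ge1$, and so $\det G_{i+1}\ge2\det G_i$.

On the other hand, every coordinate of $x(\sigma_i)$ has absolute value at most $34L$. Hence

$$2^K\le\det G_{K+1}\le\Big(\frac{\operatorname{tr}G_{K+1}}d\Big)^d\le\big(1+(34LV)^2\big)^d<2^{dL}$$

for $c_0$ large enough. This contradicts $K\ge dL$. □

### 2.4. Searching over Targets

*Proof of Theorem 2.1.* If $\rho=0$ there is no regret, so assume $\rho>0$. Consider first SEARCH$(V,\delta)$.

**The interval contains $\rho$.** HIGH replaces the interval by $[\lambda-\Delta/4,\lambda+\Delta/2]$, and LOW replaces it by $[\lambda-\Delta/2,\lambda+\Delta/4]$. The intervals are nested in $[0,1/\tau]$, so $\lambda\ge\Delta/2$. Every call in the loop therefore has

$$\lambda T\ge16\Gamma^2,\qquad2\Gamma\sqrt{\lambda/T}\le\Delta/4,\qquad T\le128\Gamma^2\lambda/\Delta^2 .$$

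If the current interval contains $\rho$, then $\rho\le2\lambda$. By Theorem 2.7(b), so does the next interval, except with conditional probability $\delta/V$. The final call, if made, has $\lambda'\le\rho\le\lambda'+\Delta\le2\lambda'$, so the theorem applies to it too. At most $V$ calls are started. With probability at least $1-\delta$, the conclusions of (b) hold for all of them, and we work on this event.

**Regret in the loop.** Any initial part of a call has regret at most $192\Gamma^2\rho/\Delta$. Indeed, if $\rho\le\Delta$, then $\lambda\le3\Delta/2$ and the regret is at most $\rho T\le192\Gamma^2\rho/\Delta$. If $\rho>\Delta$, then $\lambda\le3\rho/2$, and Theorem 2.7(a) bounds the regret by

$$\Delta T/2+\Gamma\sqrt{\lambda T}\le\Delta T\le192\Gamma^2\rho/\Delta .$$

Each such call has $T\le V$ and $\lambda\ge\rho/2$, so $\Delta\ge\Gamma\sqrt{32\rho/V}$. The widths shrink by the factor $3/4$, so the loop contributes at most $136\Gamma\sqrt{\rho V}$ in total.

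**Regret after the loop.** Now $\Delta^2V<64\Gamma^2\lambda$. If the final call is made, it does not return LOW, and so lasts until the epoch ends. Here $\lambda\le3\rho/2$, and the regret of the call is at most

$$\Delta V+\Gamma\sqrt{\rho V}\le11\Gamma\sqrt{\rho V}.$$

If the call is not made, there are two cases. If $\lambda'<\Delta$, then $\lambda<3\Delta/2$ and $\rho V\le2\Delta V\le192\Gamma^2$. If $\Delta\le\lambda'<\Gamma^2/V$, then $\rho V\le2\Gamma^2$. In both cases the remaining regret is at most $\rho V\le14\Gamma\sqrt{\rho V}$.

So with probability at least $1-\delta$, the regret is at most $150\Gamma\sqrt{\rho V}$ at every time during SEARCH$(V,\delta)$.

**Summing over epochs.** The failure probabilities $\delta2^{-i}$ sum to $\delta$. Every epoch begun by flip $V$ has $2^i\le2V$ and $L\le c\log(V/\delta)$. Summing the geometric series of epoch bounds proves the high-probability claim. A failure of epoch $i$ adds at most $\delta2^{-i}\cdot\rho2^i\le\rho$ to the expected regret. The total $\rho\log_2(2V)$ is absorbed into the bound.

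**Computation.** It suffices to maximize $\langle x(\sigma),v\rangle$ efficiently for a given $v\in\mathbb R^d$. This objective is a sum over the outcome strings at which $\sigma$ stops. A string of length $t$ with $j$ successes contributes

$$(\mathbf 1\{j=\tau\}-\lambda t)\sum_iv_i\,\mu_i^j(1-\mu_i)^{t-j}.$$

Use backward induction on $(t,j)$, choosing the better permitted action. Stopping has the displayed value, and continuing has the sum of the values of the two successor states. There are $O(H^2)$ states, and a forward pass computes the features of the resulting policy. An epoch needs at most $2dKV$ such optimizations, and $H\le34LV$. □

## 3. Lower Bound and Comparisons

### 3.1. The Cost of Not Knowing the Reservoir

We use two nearly indistinguishable reservoirs. One rewards drawing many coins, and the other rewards drawing few.

*Proof of Theorem 2.2.* Put

$$k=\tau-1,\quad\nu=\lambda k\le\tfrac18,\quad q=\frac1{2k},\quad\varepsilon=\frac1{30\sqrt{\lambda V}},\quad p=\frac\lambda{1-\nu},\quad p_\pm=(1\pm\varepsilon)p .$$

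Then $\varepsilon\le1/30$ and $p\le8\lambda/7\le1/14$. Let $F_\pm$ have mass $p_\pm$ at $1$, mass $q$ at $\nu$, and the rest at $0$. Write $\rho_\pm$ for the optimal rates.

Give a drawn coin with $j$ successes the potential $1-\lambda(\tau-j)$ if its mean is $1$, and $\max\{j-1,0\}/k$ otherwise. Potentials are nonnegative and equal $1$ on firing. Given the history and the means of the coins already drawn, flipping an old coin raises the expected total by at most $\lambda$. Drawing and flipping a new coin raises it by $p_\pm(1-\nu)=(1\pm\varepsilon)\lambda$. If the algorithm draws $m$ coins in its $V$ flips, then

$$\mathbb E_\pm\Phi_V\le\lambda V\pm\varepsilon\lambda\,\mathbb E_\pm m.\tag{14}$$

With $F_\pm$ fixed, this holds at every horizon, so Lemma 1.1 gives $\rho_\pm\le(1+\varepsilon)\lambda$.

Consider two rules. The *short* rule rejects as soon as either of the first two flips fails. The *long* rule rejects only if the first flip fails. Otherwise both flip until the coin fires. They have finite expected length, so their rates are limits of rates of bounded policies.

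On a coin of mean $\nu$, the short rule fires with probability $\nu^2$ and uses $1+\nu k$ flips on average. The long rule fires with probability $\nu$ and uses $1+k$. Both therefore have $g(\cdot,\nu)=g(\cdot,0)=-\lambda$ and $g(\cdot,1)=1-\nu-\lambda$. Hence both have $g(\cdot,F_\pm)=\pm\varepsilon\lambda$.

The short rule has expected length $1+p_+k+\nu/2\le5/4$ under $F_+$. The long rule has expected length $1+p_-k+1/2\ge3/2$ under $F_-$. It follows that

$$\rho_+\ge\lambda(1+4\varepsilon/5),\qquad\rho_-\ge\lambda(1-2\varepsilon/3).$$

Combining these with (14),

$$\mathbb E_+R_V+\mathbb E_-R_V\ge\varepsilon\lambda\Big(\frac{2V}{15}-(\mathbb E_+m-\mathbb E_-m)\Big).$$

The history is a function of $V$ independent means and of randomness whose law does not depend on the reservoir. The KL divergence between its two laws is thus at most

$$V\chi^2(F_+\|F_-)=V(2\varepsilon p)^2\Big(\frac1{p_-}+\frac1{1-q-p_-}\Big)\le6\varepsilon^2\lambda V=\frac1{150}.$$

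Since $0\le m\le V$, Pinsker's inequality gives $\mathbb E_+m-\mathbb E_-m\le V/\sqrt{300}\le V/15$. The two regrets sum to at least $\varepsilon\lambda V/15=\sqrt{\lambda V}/450$. □

### 3.2. Comparison with Fixed Budgets

The assumption behind (3) itself forces a gap between $\rho_*$ and $\rho$.

*Proof of Corollary 2.3.* Since $\rho_*>0$, we have $B\ge\tau$. Let

$$a(\mu)=\mathbb P_\mu(S_B\le\tau-1),\qquad b(\mu)=\mathbb P_\mu(S_{B-1}\le\tau-2).$$

Then

$$a(\mu)-b(\mu)=(1-\mu)\,\mathbb P_\mu(S_{B-1}=\tau-1)=\frac{\mu(B-\tau+1)}{\tau-1}\,\mathbb P_\mu(S_{B-1}=\tau-2).$$

If $\mu B\le8(\tau-1)/\alpha$, this gives $a(\mu)\le9b(\mu)/\alpha$. Otherwise, Chebyshev's inequality gives $a(\mu)\le4/(\mu B)\le\alpha/2$. Since $\mathbb Ea(\mu)\ge\alpha$, we obtain $\mathbb Eb(\mu)\ge\alpha^2/18$.

A coin with $S_{B-1}\le\tau-2$ cannot fire at flip $B$. Skipping that flip preserves the firing probability and saves at least $\alpha^2/18$ expected flips. Therefore $1/\rho\le1/\rho_*-\alpha^2/18$, that is, $\rho_*\le(1-\gamma)\rho$. By Theorem 2.1,

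$$\rho_*V-\mathbb E\Phi_V+\frac{\gamma\rho V}2\le c\sqrt{\rho V}\log^5(2V)-\frac{\gamma\rho V}2 .$$

Put $y=\gamma\sqrt{\rho V}$. Since $\rho\ge\gamma$, we have $V\le y^2/\gamma^3$. The right side is then at most

$$\frac1\gamma\Big(cy\log^5\frac1\gamma+cy\log^5(1+y)-\frac{y^2}2\Big)\le\frac c\gamma\log^{10}\frac1\gamma .\qquad\square$$
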